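# The Price of Unknown Choice Functions for Bandit Learning in Many-to-one Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Players in a many-to-one matching market learn their preferences without seeing the choice functions of the arms. For substitutable arms, the RIFLE algorithm has player-optimal stable regret of order $\max\{N,K\}\log T/\Delta^2$. We ask how far this bound can be improved on easy markets. We work with Gaussian rewards and with first-choice markets, in which every player's stable partner is its best explorable arm. The benchmark is the instance-optimal coefficient $c^*$ of $\log T$.

If additive terms must be polynomial in $N$, $K$ and $1/\Delta$, there are three regimes. For matroidal arms, which include responsive ones, regret $O(c^*\log T)$ is attainable. Under the law of aggregate demand, the best possible factor in front of $c^*\log T$ is $N/\Delta$, up to a logarithm, when $\Delta$ is not exponentially small in $N$. For general substitutable arms, no factor is possible.

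The last statement comes from a two-arm market whose stable matching does not depend on the players' preferences, so players who know the arms have zero regret. For $(N/\Delta)^{C}\le\log T\le 2^{\sqrt N}$ with $C$ a constant, the least regret on such a market, among algorithms with regret at most $\sqrt T$ on all markets of that size and gap, is
$$\Theta\!\left(\frac{N\log N}{\Delta^2}\cdot\frac{\log T}{(\log\log T)^2}\right).$$

## 1 Introduction

Labor markets and admission systems assign several participants on one side to each institution on the other (Gale & Shapley, 1962). An institution is described by a choice function, which selects a group from any set of applicants. Substitutability of these functions ensures that a player-optimal stable matching exists (Roth & Sotomayor, 1990).

In the bandit version of the problem (Das & Kamenica, 2005; Liu et al., 2020), $N$ players learn their values for $K$ arms over $T$ rounds. The RIFLE paper (Anonymous) gives the first player-optimal guarantee for substitutable arms, $O(\max\{N',K'\}\log T/\Delta^2)$. Here $\Delta$ is the minimum preference gap, and $N'\le N$ and $K'\le K$ are the largest degrees in the graph of acceptable pairs. That paper argues that substitutable arms are harder than responsive ones, because players must discover which combinations of applications succeed.

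Worst-case bounds do not confirm this argument. Regret $\Omega(N\log T/\Delta^2)$ is already necessary in one-to-one markets with known priorities (Sankararaman et al., 2021). Many markets, however, allow much cheaper exploration, and RIFLE ignores this by sending players to each arm one at a time. The natural improvement would be a bound that adapts to the market. Xu et al. (2026) obtain such bounds for one-to-one markets with a known common priority order.

We determine how far adaptation can go when choice functions are unknown. Write $L=\log T/\Delta^2$ and $\lambda=\log(NL)$. The instance-dependent statements below concern first-choice markets. The lower bounds assume $T\ge(N/\Delta)^8$ and $\lambda\le cN$ for a small constant $c$, and apply to algorithms whose regret is at most $\sqrt T$ throughout the class.

1. **Substitutable arms.** There is a market with $c^*=0$ on which regret is $\Omega(NL/\lambda^2)$. RIFLE's rate is therefore optimal up to logarithms on a market where nothing needs to be learned. For $\mathrm{poly}(N/\Delta)\le\log T\le2^{\sqrt N}$ we find the exact order.
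2. **Size-monotone arms.** There are markets with $c^*=O(\lambda/\Delta)$ on which regret is $\Omega(NL)$, the full RIFLE rate. Conversely, regret $O(N'c^*\log T/\Delta)$ is attainable up to a polynomial additive term.
3. **Matroidal arms.** Regret $O(c^*\log T)$ is attainable up to a polynomial additive term.

The lower bounds hold for centralized algorithms. The upper bounds come from a decentralized algorithm that needs no preset indices and keeps RIFLE's rate on markets that are not first-choice.

## 2 Related Work

Player-optimal guarantees for one-to-one markets are due to Zhang et al. (2022) and Kong & Li (2023). Kong & Li (2024) treat responsive arms and bound the player-pessimal regret for substitutable arms. Table 1 lists the closest results.

Table 1: Related bounds. Gap definitions differ between papers. Our upper bounds omit polynomial additive terms, and our lower bounds need the conditions of Theorem 6.2.

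| Reference | Regret | Setting |
|---|---|---|
| Sankararaman et al. (2021) | $\Omega(NL)$ | One-to-one, worst case |
| Xu et al. (2026) | Exact asymptotic coefficients | One-to-one, known common priority, first-choice |
| RIFLE | $O(\max\{N',K'\}L)$ | Substitutable |
| This work | $O(c^*\log T)$ | Matroidal, first-choice |
| This work | $O(N'c^*\log T/\Delta)$; $\Omega(NL)$ with $c^*=O(\lambda/\Delta)$ | Size-monotone, first-choice |
| This work | $\Omega(NL\log(N/\lambda)/\lambda^2)$ with $c^*=0$ | Substitutable, first-choice |

Our benchmark is a Graves–Lai program (Graves & Lai, 1997). Basu (2025) studies such a program for binary stable regret. Xu et al. (2026) study one for reward regret on first-choice markets, which they call top-choice separated. Their guarantees are asymptotic, and the feasible matchings are known.

Wagenmaker & Foster (2023) show that learning a Graves–Lai allocation can force large lower-order terms in structured bandits. For a single learner, instance optimality with an oracle-accessed matroid is studied in arXiv:2612.34328. We know of no earlier instance-dependent separation between responsive and substitutable arms.

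Several of our tools are borrowed. Hiding a random set from an oracle is standard in submodular optimization (Svitkina & Fleischer, 2011). Guessing a solution and then verifying it follows Karnin (2016). Our exchange-cycle lemma is in the spirit of stable improvement cycles (Erdil & Ergin, 2008) and of rotations for size-monotone choice (Karzanov, 2024).

## 3 Problem Setting

In each round, every player applies to one arm or abstains. Arm $j$ accepts $\mathrm{Ch}_j(S)$ from its applicants $S$, and all players observe the resulting matching. A player $i$ matched to $j$ privately receives an independent $\mathcal N(\mu_{ij},1)$ reward, with $\mu_{ij}\in(0,1)$. Unmatched players receive zero. Players know $N,K,T$, but not the means or the choice functions.

Every choice function has two properties, for all $S'\subseteq S$:

- **Substitutability:** $\mathrm{Ch}(S)\cap S'\subseteq\mathrm{Ch}(S')$.
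- **Consistency:** if $\mathrm{Ch}(S)\subseteq S'$, then $\mathrm{Ch}(S')=\mathrm{Ch}(S)$.

These are exactly the substitutable functions that select a most preferred subset (Yang, 2020).

A set $S$ is *admissible* at $j$ if $\mathrm{Ch}_j(S)=S$. Every chosen set is admissible, and so is every subset of an admissible set. A matching $M$ is *feasible* if the set $M(j)$ of players at each arm $j$ is admissible. We write $M_i$ for the arm of player $i$, and identify $M$ with its set of pairs.

A pair $(i,j)$ is *explorable* if $\{i\}$ is admissible at $j$. Let $N'$ and $K'$ be the largest numbers of explorable pairs at one arm and at one player, and let $D=\max\{N',K'\}$. Players with no explorable arm are ignored. A matching is *complete* if it matches all other players.

The gap $\Delta>0$ is the least distance between two of the values available to one player: its explorable means and $0$. Including $0$ is a small change from the RIFLE paper.

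A feasible matching $m$ is stable if no player $i$ prefers to $m_i$ an arm $j$ with $i\in\mathrm{Ch}_j(m(j)\cup\{i\})$. Deferred acceptance finds the player-optimal stable matching $\bar m$ with at most $NK$ rejections (Roth & Sotomayor, 1990). The *loss* of $i$ in $M$ is $\mu_{i,\bar m_i}-\mu_{i,M_i}$, where being unmatched has value $0$. The regret $\bar R_i(T)$ is the expected total loss, and $R(T)=\max_i\bar R_i(T)$.

**Definition 3.1** (Classes of arms). An arm is *size-monotone* if $S'\subseteq S$ implies $|\mathrm{Ch}(S')|\le|\mathrm{Ch}(S)|$. This is the law of aggregate demand (Hatfield & Milgrom, 2005). An arm is *matroidal* if its admissible sets are the independent sets of a matroid.

Responsive arms are matroidal. Matroidal arms are size-monotone, because consistency makes $\mathrm{Ch}(S)$ a maximal admissible subset of $S$.

**Definition 3.2** (First-choice market). A market is *first-choice* if sending every player to its best explorable arm is feasible.

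That matching is then $\bar m$. No loss is negative, so all regret is a cost of learning.

## 4 Hard Markets

Both constructions have two arms. Each player has a *home* arm with mean $1/2$. Its mean at the other arm, if that arm is explorable, is $1/2-\Delta$, where $\Delta\le1/4$. Players are ordered by index.

### 4.1 The Exchange Market

There are two groups $G_1,G_2$ of $n$ players, and a parameter $1\le g\le n/4$. For arm $j$, the members of $G_j$ are *residents*, whose home it is, and the others are *visitors*. The arm is *open* if at least $n/2$ of its residents do not apply to it. It accepts all residents who apply. If it is open, it also accepts the first $g$ visitors who apply.

Admitting one visitor requires $n/2$ residents to leave, and the other arm has room for only $g$ of them. Hence sending everyone home is the only complete feasible matching.

The players cannot easily verify this. Take sets $X_j\subseteq G_j$ of size $d$, and define a variant $\mathrm{Ch}^X$ with two extra rules:

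- Arm $j$ is also open if no member of $X_j$ applies to it.
- An open arm $j$ also accepts a visitor if all earlier visitors who apply belong to $X_{3-j}$.

In the variant, $X_1$ and $X_2$ can swap arms. An algorithm must either rule out every such $X$ by trial, or collect enough rewards to show that the swap is unwanted.

### 4.2 The Evacuation Markets

There are $n$ *explorers* with home arm 2, $n$ *helpers* with home arm 1, and a player $v$ with home arm 1. Here $4$ divides $n$. Fix a cyclic order $\sigma$ of the helpers and $d\le n/4$. A *window* is a set of $d$ consecutive helpers.

Arm 2 accepts all explorers and the first $n/4$ helpers who apply. It never accepts $v$.

Arm 1 accepts all helpers and the first explorer who applies. It accepts $v$ exactly when at least one of the following holds:

- no explorer applies to it;
- at least $n/2$ helpers do not apply to it;
- no member of some window applies to it.

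An explorer can sample arm 1 cheaply if a window moves to arm 2. Without knowing $\sigma$, each sample leaves either $v$ or a quarter of the helpers unmatched.

## 5 Algorithm

The algorithm runs RIFLE's exploration in epochs. After each epoch it guesses the first-choice matching and tries to verify the guess at low cost.

### 5.1 Initialization Phase

RIFLE's indexing budget contains the factor $(1-1/K)^{-(N-1)}$. This is exponential in $N/K$, although the stated regret bound omits it. We use the following procedure instead, since our hard markets have $K=2$.

The unindexed players apply to all $K$ arms in turn, each in a private order. If nobody is matched, indexing ends. Otherwise, in each following round, every unindexed player applies with probability $1/N$ to a uniformly random arm. When exactly one player is matched, it takes the next index, and the procedure repeats.

Next, each indexed player applies alone to every arm. This makes the explorable pairs public, and the arms are numbered in order of first acceptance. As in RIFLE, greedy edge coloring gives a *timetable* of $2D$ conflict-free matchings that contains each explorable pair once.

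A player can now broadcast a bit by applying alone to an explorable arm or abstaining. The players can also test a condition jointly in one round. Every objector applies to an explorable arm, and by consistency someone is matched exactly when there is an objector.

### 5.2 Guess-and-Verify Phase

Fix a complete feasible matching $m$. A *move* is an explorable pair $e=(i,j)$ with $j\ne m_i$. Write $\Delta_e=\mu_{i,m_i}-\mu_{ij}$.

**Definition 5.1** (Challenges and designs). A *challenge* to $m$ is a set of moves of one of two types:

- **Type I:** a single move $(i,j)$ with $i\in\mathrm{Ch}_j(m(j)\cup\{i\})$.
- **Type II:** the set $M\setminus m$, for a complete feasible matching $M\ne m$.

In a first-choice market with $m=\bar m$, a *design* puts weights $x_M\ge0$ on feasible matchings $M\neq m$. Let $\eta_e=\sum_{M\ni e}x_M$. The design is *valid* if every challenge $A$ satisfies
$$\sum_{e\in A}\eta_e\Delta_e^2\ge2.\tag{1}$$
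Its *cost* is $\max_i\sum_Mx_M(\mu_{i,m_i}-\mu_{i,M_i})$. The least cost of a valid design is $c^*$.

For epoch $\ell=1,2,\dots$, set
$$\epsilon=2^{-\ell},\quad\delta=\Big(\frac{\epsilon}{2NK}\Big)^4,\quad\gamma=\log\frac1\delta,\quad s=\Big\lceil\frac{512\gamma}{\epsilon^2}\Big\rceil,\quad\beta=128\log\frac T\delta+16N\gamma.$$

**Algorithm 1** (Epoch $\ell$)

1. **Sample.** Play the timetable $s$ times and compute fresh empirical means. Let $\rho=\sqrt{2\log(T/\delta)/s}$. If each player's empirical means are pairwise more than $2\rho$ apart, run deferred acceptance on them and commit.
2. **Guess.** Clip the empirical means to $[0,1]$ and round them to the nearest multiples $\tilde\mu_{ij}$ of $\epsilon/8$. If the gap $\tilde\Delta$ of $\tilde\mu$ is below $\epsilon$, end the epoch. Otherwise all players apply to their estimated best arms. If anyone is rejected, end the epoch. Otherwise call the outcome $m$ and broadcast $\tilde\mu$.
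3. **Design.** Use a rule from Section 5.3 to find a valid design for the means $\tilde\mu$. Compare it with the design that puts weight $2/\tilde\Delta^2$ on each timetable matching other than $m$, and keep the cheaper one. By Carathéodory's theorem, reduce its support to at most $NK$ matchings while preserving $\sum_Mx_M(\mathbf 1_M-\mathbf 1_m)$.
4. **Verify.** Play each $M$ for $\lceil\beta x_M\rceil$ rounds, then play $m$ for the same total number of rounds. For a move $e=(i,j)$ played $n_e$ times, let $q_e=n_e\tilde\Delta_e^2$. Let $Z_e$ be $\tilde\Delta_e$ times the following difference: the sum of $i$'s first $n_e$ rewards in the rounds playing $m$, minus the sum of its $n_e$ rewards from $j$. Commit to $m$ if $Z_e\ge q_e/4-4\gamma$ for every move.

Step 3 uses only public data, so with fixed tie-breaking all players compute the same design.

### 5.3 Design Rules

A *probe* is a round used to observe the arms' choices. The *solo matching* of a move $(i,j)$ sends $i$ to $j$, lets $m(j)$ abstain, and keeps everyone else in place. It is always feasible.

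**Rule (a), for matroidal arms.** For each move $(i,j)$, probe arm $j$ with $m(j)+i$, and with $m(j)-k+i$ for every $k\in m(j)$. Return an optimal design. Lemma B.4 shows that these probes determine one.

**Rule (b), for size-monotone arms.** Make the same probes. Return the cheapest valid design on solo matchings.

**Rule (c), for substitutable arms.** Fix positive integers $r\le N$ and $b\le\sqrt N$. Let $\mathcal H$ be a family of at most $4N^2$ maps $h:[N]\to[b]$ such that any two players collide with probability at most $1/b$ (Carter & Wegman, 1979).

A *move set* contains at most one move per player. For a move set $P$ and a set $U$ of players, $M(P,U)$ makes the moves in $P$, lets the other members of $U$ abstain, and keeps everyone else in place. Probe $M(P,U)$ for every $P$ with $1\le|P|\le r$ and every union $U$ of classes of a map in $\mathcal H$.

For a move set $A$, let $U_h(A)$ be the union of the classes of $h$ that contain a player moving in $A$. Call $A$ *unrefuted* if $|A|>r$ and $M(P,U_h(A))$ is feasible for every $r$-subset $P\subseteq A$ and every $h\in\mathcal H$. Return the sum of two designs:

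- the cheapest design on solo matchings that satisfies (1) for challenges of size at most $r$;
- the cheapest design on solo matchings and probed feasible matchings that satisfies (1) for unrefuted sets.

**Rule (d), exhaustive.** Probe every set at every arm, and return an optimal design.

## 6 Theoretical Results

The first statement justifies the benchmark. It is the standard Graves–Lai argument.

**Proposition 6.1** (Benchmark). *Fix the choice functions. Suppose that, for all means, an algorithm plays $\bar m$ in all but $T^{o(1)}$ rounds in expectation. Then $\liminf_T R(T)/\log T\ge c^*$ on every first-choice market with these choice functions.*

Our main lower bounds need only a weak requirement. Given $N,\Delta,T$, call an algorithm *sound* for a class of arms if $R(T)\le\sqrt T$ on every two-arm market in the class with $N$ players and gap at least $\Delta$. It may be centralized and randomized, and it may know $\Delta$. It is not told the choice functions.

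**Theorem 6.2** (Lower bounds). *There is a constant $c>0$ such that the following hold whenever $N\ge2$, $\Delta\le1/4$, $T\ge(N/\Delta)^8$ and $\lambda=\log(NL)\le cN$. The parameters of the markets depend on $N,\Delta,T$, and all the markets are first-choice with gap $\Delta$.*

*(i) There is an exchange market whose unique stable matching is the same for all means, and $c^*=0$. On it, every algorithm that is sound for substitutable arms has*
$$\frac1N\sum_i\bar R_i(T)=\Omega\!\left(\frac{N\log(N/\lambda)}{\lambda^2}\cdot\frac{\log T}{\Delta^2}\right).$$

*(ii) There is a family of evacuation markets with size-monotone arms and $c^*=O(\lambda/\Delta)$. Every algorithm that is sound for size-monotone arms has $R(T)=\Omega(N\log T/\Delta^2)$ on one of them.*

Below, "poly" denotes a fixed polynomial in $N,K,1/\Delta$ that does not depend on $T$.

**Theorem 6.3** (Upper bounds). *Run Algorithm 1 with one of the rules below, on a market whose arms belong to the stated class. Then $R(T)=O(DL+B+\mathrm{poly})$. If the market is first-choice, then also*
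$$R(T)=O(\kappa\log T+B+\mathrm{poly}).$$

| Rule | Arms | $\kappa$ | Probes $B$ |
|---|---|---|---|
| (a) | Matroidal | $c^*$ | $N(N+K)$ |
| (b) | Size-monotone | $N'c^*/\Delta$ | $N(N+K)$ |
| (c) | Substitutable | $N'c^*/\Delta+N/(rb\Delta^2)$ | $4N^22^b(NK+1)^r$ |
| (d) | Substitutable | $c^*$ | $K2^N$, or $0$ if the choice functions are known |

Rule (d) shows that $c^*$ is the right asymptotic coefficient, up to an absolute constant, on every first-choice market. Theorem 6.2 shows that this asymptotic regime can require $\log T$ to be exponential in $N$.

Call an algorithm *$\alpha$-competitive* on a class, for $\alpha=\alpha(N,\Delta)$, if two conditions hold. Its regret is at most $\mathrm{poly}\cdot\log T$ on all markets in the class, and at most $\alpha c^*\log T+\mathrm{poly}$ on the first-choice ones.

**Corollary 6.4** (Three regimes). *For matroidal arms, $\alpha=O(1)$ is attainable. For size-monotone arms, $\alpha=O(N/\Delta)$ is attainable, and*
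$$\alpha=\Omega\!\left(\frac{N}{\Delta\log(N/\Delta)}\right)$$
*is necessary as $N\to\infty$ with $\Delta\le1/4$ and $\log(1/\Delta)=o(N)$. The constant here depends on the degree of the polynomials. For substitutable arms, no algorithm is $\alpha$-competitive for any finite-valued $\alpha$.*

**Corollary 6.5** (Exact rate). *There is a constant $C$ with the following property. Let $N\ge C$, $\Delta\le1/4$ and $(N/\Delta)^C\le\log T\le2^{\sqrt N}$. On the market of Theorem 6.2(i), the least $R(T)$ of an algorithm that is sound for substitutable arms is*
$$\Theta\!\left(\frac{N\log N}{\Delta^2}\cdot\frac{\log T}{(\log\log T)^2}\right).$$

The proofs are in Appendices A–C.

## 7 Conclusions

RIFLE's bound can be replaced by an instance-optimal one on first-choice markets with matroidal arms. Beyond that class, unknown choice functions can force its rate, exactly or up to logarithms, on markets that are easy when the arms are known. The law of aggregate demand lets players find out quickly what must be learned. It does not let them find a cheap way to learn it.

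Three questions remain. Corollary 6.4 leaves a logarithmic gap for size-monotone arms. Our instance-dependent upper bounds do not cover markets in which losses can be negative. Finally, we bound the number of rounds but not the computation in Step 3.

## References

- Anonymous. Player-optimal stable regret for bandit learning in many-to-one matching markets with substitutability. Manuscript (the RIFLE paper).
- S. Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926, 2025.
- J. L. Carter and M. Wegman. Universal classes of hash functions. *JCSS*, 1979.
- S. Das and E. Kamenica. Two-sided bandits and the dating market. *IJCAI*, 2005.
- A. Erdil and H. Ergin. What's the matter with tie-breaking? *AER*, 2008.
- *Finite structural queries for asymptotically optimal matroid semi-bandits.* arXiv:2612.34328, 2026.
- D. Gale and L. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly*, 1962.
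- T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- J. Hatfield and P. Milgrom. Matching with contracts. *AER*, 2005.
- Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- A. Karzanov. Stable matchings, choice functions, and linear orders. arXiv:2408.17067, 2024.
- F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.
- F. Kong and S. Li. Improved bandits in many-to-one matching markets with incentive compatibility. *AAAI*, 2024.
- L. Liu, H. Mania and M. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.
- A. Roth and M. Sotomayor. *Two-Sided Matching*. Cambridge, 1990.
- A. Sankararaman, S. Basu and K. Sankararaman. Dominate or delete. *AISTATS*, 2021.
- A. Schrijver. *Combinatorial Optimization*. Springer, 2003.
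- Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.
- A. Wagenmaker and D. Foster. Instance-optimality in interactive decision making. arXiv:2304.12466, 2023.
- L. Xu, G. Ma, P. Weng and Z. Xia. Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963, 2026.
- Y.-Y. Yang. Rationalizable choice functions. *Games Econ. Behav.*, 2020.
- Y. Zhang, S. Wang and Z. Fang. Matching in multi-arm bandit with collision. *NeurIPS*, 2022.

## A Proof of Theorem 6.2

We take $c$ small, which forces $N$ to be large. Spare players are made unacceptable to both arms. We use the data-processing bound
$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2,\tag{2}$$
which holds for every event $E$.

**Lemma A.1** (Necessary samples). *Let markets $\nu,\nu'$ differ only on a set $F$ of pairs, whose means are $1/2-\Delta$ in $\nu$ and $1/2+\Delta$ in $\nu'$. Suppose that in $\nu'$ some $(i,j)\in F$ belongs to $\bar m$, the other means of $i$ are at most $1/2$, and $\bar R_i(T)\le\sqrt T$. Let $W$ be the total number of rewards drawn from pairs in $F$. If $\mathbb P_\nu(W\le w)\ge1/2$, then $w\ge L/32$.*

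*Proof.* Suppose $w<L/32$. Then $w\le T/2$. In $\nu'$, player $i$ loses at least $\Delta$ whenever it is not matched to $j$, and its loss is never negative. Hence
$$\mathbb P_{\nu'}(W\le w)\le\frac{2}{\Delta\sqrt T}\le T^{-1/4}.$$

Read all rewards of pairs in $F$ from one i.i.d. sequence. The event $W\le w$ depends only on its first $\lfloor w\rfloor$ entries and on randomness with the same law in both markets. Each entry contributes divergence $2\Delta^2$. By (2),
$$2\Delta^2w\ge\tfrac18\log T-\log2\ge\tfrac1{16}\log T,$$
which is a contradiction. ∎

### A.1 Analysis of the Exchange Market

**Lemma A.2** (Structure). *The exchange market and its variants are substitutable and consistent. In the exchange market, sending everyone home is the unique stable matching for all means, and it has no challenge.*

*Proof.* Deleting applicants keeps an open arm open and shrinks each visitor's set of earlier applying visitors. The acceptance condition on that set is closed under subsets. This gives substitutability.

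The accepted visitors form an initial segment of those who apply. If an open arm rejects a visitor, this segment fails the condition, and so do its supersets. Deleting rejected visitors changes neither the segment nor whether the arm is open. This gives consistency.

Section 4.1 showed that the home matching is the only complete feasible matching. Every stable matching is complete, because a home arm always accepts its residents. Finally, an arm holding all its residents rejects every visitor, so there is no type I challenge. ∎

*Proof of Theorem 6.2(i).* Lemma A.2 gives $c^*=0$. Set
$$n=\lfloor N/2\rfloor,\qquad d=\Big\lceil\log_2\frac{32NL}{\Delta}\Big\rceil,\qquad g=\Big\lceil\frac d{\log_2(n/d)}\Big\rceil.$$
Then $d=\Theta(\lambda)$, $g\le d\le n/4$, $(d/n)^g\le2^{-d}$ and $g\le2d/\log_2(n/d)$.

Run a sound algorithm on the exchange market. Let $R$ be the average regret of the $2n$ players. We may assume $R\le NL$. Independently of the run, draw uniform $d$-subsets $X_j\subseteq G_j$. In this proof, "open" refers to the original rule.

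*Few samples are taken.* When an arm is open, at least $n/2-g\ge n/4$ of its residents are unmatched, and together they lose at least $n/8$. The expected number of open (round, arm) pairs is therefore at most $16R$. Each gives at most $g$ visitor rewards.

Let $W$ count the rewards that members of $X_1\cup X_2$ receive as visitors. Then $\mathbb EW\le16gdR/n$. With $w=64gdR/n$, we get $\mathbb P(W>w)\le1/4$.

*The variant is rarely detected.* Suppose arm $j$ is not open, and let $Z$ be its set of absent residents, so $|Z|<n/2$. The variant answers differently only if $X_j\subseteq Z$. This has probability at most
$$(|Z|/n)^d\le2^{1-d}|Z|/n.$$
Each absent resident loses at least $\Delta$, so the sizes $|Z|$ sum to at most $2nR/\Delta$ in expectation. These rounds contribute at most $4R2^{-d}/\Delta$.

Suppose instead that arm $j$ is open. The variant answers differently only if the first $g$ applying visitors lie in $X_{3-j}$. This has probability at most $(d/n)^g\le2^{-d}$. These rounds contribute at most $16R2^{-d}\le4R2^{-d}/\Delta$.

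Altogether, some answer differs with probability at most $8NL2^{-d}/\Delta\le1/4$.

*Conclusion.* Let $\nu$ be the variant $\mathrm{Ch}^X$ with the original means. Couple the two runs with the same randomness, so that they agree until an answer differs. The two estimates show that some fixed $X$ has $\mathbb P_\nu(W\le w)\ge1/2$.

Obtain $\nu'$ by raising the visitor means of $X_1\cup X_2$ to $1/2+\Delta$. In $\nu'$, swapping $X_1$ and $X_2$ is feasible and gives everyone a first choice. Soundness and Lemma A.1 give $w\ge L/32$. Therefore
$$R\ge\frac{nL}{2048\,gd}\ge\frac{nL\log_2(n/d)}{4096\,d^2}.\qquad∎$$

### A.2 Analysis of the Evacuation Markets

**Lemma A.3** (Structure). *Every evacuation market is substitutable, consistent, size-monotone and first-choice. It has $c^*\le2d/\Delta$.*

*Proof.* The claims about arm 2 are immediate. At arm 1, each condition for accepting $v$ survives the deletion of applicants, which gives substitutability. Deleting a rejected explorer does not change whether an explorer applies, and deleting $v$ affects nobody else. This gives consistency.

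Adding a helper, or adding an explorer when none applies, adds one accepted player and can remove only $v$. Adding a further explorer leaves the count unchanged, and adding $v$ cannot lower it. This gives size monotonicity. The home matching is feasible, so the market is first-choice.

Pair the $n$ explorers with the $n$ windows. For each pair, put weight $2/\Delta^2$ on the matching that moves the explorer to arm 1 and the window to arm 2. This matching is feasible and keeps $v$ at home. Every move has $\eta_e\ge2/\Delta^2$, so the design is valid. Each explorer pays $2/\Delta$, each helper pays $2d/\Delta$, and $v$ pays nothing. ∎

*Proof of Theorem 6.2(ii).* Set $n=4\lfloor(N-1)/8\rfloor$ and $d=\lceil\log_2(16N^3L/\Delta)\rceil$. Then $d=O(\lambda)$ and $d\le n/4$. Let $R$ be the largest value of $R(T)$ over all orders $\sigma$. We may assume $R\le NL$. Draw $\sigma$ uniformly.

Call a round a *trial* if some explorer applies to arm 1. That explorer loses at least $\Delta$, so the expected number of trials is at most $nR/\Delta$. With probability at least $7/8$, there are at most $Q=8nR/\Delta$ trials.

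Couple the run with a run on the market obtained by deleting the window condition. The second run is independent of $\sigma$. The runs can first differ only in a trial where fewer than $n/2$ helpers are absent and the absent set contains a window. Each window is a uniform $d$-subset. So a difference arises within the first $\lfloor Q\rfloor$ trials of the second run with probability at most $Qn2^{-d}\le1/8$.

Let $\Phi$ be the total loss of $v$ plus the average total loss of the helpers. Since $\mathbb E\Phi\le2R$, we have $\Phi\le16R$ with probability at least $7/8$.

With probability at least $5/8$, all three estimates hold, and then the runs agree throughout. In that case every trial leaves either $v$ or at least $n/4$ helpers unmatched. It adds at least $1/8$ to $\Phi$, so there are at most $128R$ trials.

Each trial matches exactly one explorer to arm 1. On the event above, at most $1/8$ of the explorers receive more than $w=1024R/n$ rewards there. Hence, for some fixed $\sigma$ and explorer $i$, player $i$ receives at most $w$ rewards from arm 1 with probability at least $1/2$.

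Raise $\mu_{i1}$ to $1/2+\Delta$. In deferred acceptance, $i$ is then the only explorer who applies to arm 1, so it is matched there. Soundness and Lemma A.1 give $w\ge L/32$, that is, $R\ge nL/2^{15}$. ∎

## B Proof of Theorem 6.3

### B.1 Analysis of the Initialization Phase

**Lemma B.1** (Index assignment). *Initialization indexes every player that has an explorable arm, in $O(N^2K)$ expected rounds.*

*Proof.* Suppose such a player is still unindexed. By consistency, its explorable arm accepts someone during the sweep, so indexing continues. In each random round, this player applies to that arm while all others abstain with probability at least
$$\frac1{NK}\Big(1-\frac1N\Big)^{N-1}\ge\frac1{eNK}.$$
Each index therefore takes $O(NK)$ expected rounds. The final sweeps take at most $NK$ rounds. ∎

### B.2 Analysis of the Design Rules

Here the market is first-choice with matching $m$. The algorithm applies these lemmas to $\tilde\mu$.

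**Lemma B.2** (Exchange cycles). *Let the arms be size-monotone. For each move $(i,j)$ that is not of type I, draw an arc $i\to k$ labeled $(i,j)$ whenever $k\in m(j)$ and $m(j)-k+i$ is admissible. A design is valid if and only if (1) holds for all type I challenges and for the label sets of all simple cycles.*

*Proof.* Fix an arm $j$ and put $I=m(j)$. Let $Y$ be a set of players whose moves to $j$ are not of type I. By substitutability, $\mathrm{Ch}_j(I\cup Y)$ contains no member of $Y$. By consistency, it equals $I$. Size monotonicity and substitutability now give two facts:

1. Admissible subsets of $I\cup Y$ have size at most $|I|$.
2. If $k\in I$ and $(I-k)\cup Y$ has an admissible subset of size $|I|$, then $\mathrm{Ch}_j((I-k)\cup Y)=I-k+i$ for some $i\in Y$.

First, take a type II challenge $M\setminus m$ that contains no type I move. By Fact 1, no arm holds more players in $M$ than in $m$. Both matchings are complete, so every arm holds equally many.

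Apply Fact 2 with $Y=M(j)\setminus m(j)$ and the admissible set $M(j)$. Every moving player $k$ has an incoming arc from a moving player, with label in $M\setminus m$. So the challenge contains the label set of a cycle.

Conversely, take a cycle with vertex set $V$. Let $Y_j$ be the vertices whose outgoing label on the cycle points to arm $j$. For $k\in V\cap m(j)$, the arc entering $k$ supplies the hypothesis of Fact 2. Hence
$$\mathrm{Ch}_j((m(j)-k)\cup Y_j)=m(j)-k+f(k)$$
for some $f(k)\in Y_j$. The map $f:V\to V$ permutes some nonempty set $V'$.

Put $X=V'\cap m(j)$. By substitutability, $\mathrm{Ch}_j((m(j)\setminus X)\cup Y_j)$ contains $(m(j)\setminus X)\cup f(X)$, so the latter set is admissible. Making the moves of $V'$ therefore gives a complete feasible matching. Thus the label set of the cycle contains a challenge. ∎

The probes of rules (a) and (b) reveal all type I challenges and all arcs. They therefore determine which values of $\eta$ are valid.

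**Lemma B.3** (Solo designs). *Some valid design on solo matchings has cost at most $N'c^*/\Delta$.*

*Proof.* Take an optimal design, and give the solo matching of each move $e$ the weight $\eta_e$. Validity is preserved. Each player has $\sum_j\eta_{ij}\Delta_{ij}\le c^*$, so every $\eta_e\le c^*/\Delta$.

Player $i$ pays at most $c^*$ for its own moves. At most $N'-1$ other players have a move to $m_i$, and each costs $i$ at most $c^*/\Delta$. ∎

**Lemma B.4** (Matroidal designs). *For matroidal arms, the probes of rule (a) determine a valid design of cost $c^*$.*

*Proof.* We use two facts from Schrijver (2003, Chapters 40–41). Adjacent vertices of a matroid's independent-set polytope differ by one insertion, one deletion or one exchange. The convex hull of the common independent sets of two matroids is the intersection of their polytopes.

By the first fact, the probes determine the tangent cone at $m(j)$ of each arm's polytope. Feasible matchings are the common independent sets of the direct sum of the arms' matroids and the partition matroid allowing one arm per player. By the second fact, the probes determine the tangent cone at $m$ of the polytope of feasible matchings.

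The extreme rays of this cone point to the neighbors of $m$. Each neighbor is a 0/1 vector, so it is determined by the signs of its ray. Hence all neighbors are known, and they are known to be feasible.

Both $\eta$ and the players' losses are linear in $z=\sum_Mx_M(\mathbf 1_M-\mathbf 1_m)$. Every such $z$ lies in the cone, so it is produced by a design on the neighbors. Optimizing over these designs, with the constraints of Lemma B.2, gives cost $c^*$. ∎

**Lemma B.5** (Unrefuted sets). *Rule (c) returns a valid design of cost at most $N'c^*/\Delta+8N/(rb\Delta^2)$.*

*Proof.* The probes with $U=\emptyset$ reveal all challenges of size at most $r$. By Lemma B.3, the first design costs at most $N'c^*/\Delta$.

A larger challenge has the form $A=M\setminus m$ with $M$ feasible. Since $M(P,U_h(A))\subseteq M$ for all $P\subseteq A$, it is unrefuted. So the sum of the two designs is valid.

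It remains to bound the second cost. Let $\pi$ be any distribution on unrefuted sets, and put $w_e=\mathbb P_{A\sim\pi}(e\in A)$. By the minimax theorem, it suffices to find a permitted design of cost at most $1$ with
$$\sum_ew_e\eta_e\Delta_e^2\ge\frac{rb\Delta^2}{4N}.\tag{3}$$
Let $w_i=\sum_jw_{ij}$. The sorted gaps of one player are at least $\Delta,2\Delta,\dots$, so $\sum_j\Delta_{ij}^{-2}\le2/\Delta^2$.

*Case 1: some $w_i\ge r/b$.* Then some move $e$ of player $i$ has $w_e\Delta_e^2\ge r\Delta^2/(2b)$. Weight $1$ on its solo matching satisfies (3), because $b^2\le N$.

*Case 2: all $w_i<r/b$.* Draw $A\sim\pi$, a uniform $r$-subset $P\subseteq A$ and a uniform $h\in\mathcal H$. Put weight $1/|A|$ on $M(P,U_h(A))$, and average over these draws.

A player that does not move in $A$ belongs to $U_h(A)$ with probability at most $|A|/b$. So player $i$ pays at most
$$\mathbb E\left[\frac{\mathbf 1\{i\text{ moves in }A\}+|A|/b}{|A|}\right]\le\frac{w_i}r+\frac1b\le\frac2b.$$

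For this design, $\eta_e=r\,\mathbb E[\mathbf 1\{e\in A\}/|A|^2]$. Let $u_e=\mathbb E[\mathbf 1\{e\in A\}/|A|]$, so that $\sum_eu_e=1$. Two applications of Cauchy–Schwarz give
$$\sum_ew_e\eta_e\Delta_e^2\ge r\sum_eu_e^2\Delta_e^2\ge\frac r{\sum_e\Delta_e^{-2}}\ge\frac{r\Delta^2}{2N}.$$
Multiplying the weights by $b/2$ proves (3). ∎

### B.3 Analysis of the Guess-and-Verify Phase

The market is no longer assumed to be first-choice. Probabilities within an epoch are conditional on the past.

**Lemma B.6** (Correctness). *With probability at least $1-1/T$, every empirical mean in Step 1 is within $\rho$ of the true mean, and no commitment is wrong.*

*Proof.* In one epoch, some empirical mean errs by more than $\rho$ with probability at most $2NK\delta/T$. Otherwise, a commitment in Step 1 uses the true rankings.

Suppose Step 4 tests $m\ne\bar m$. Then some challenge $A$ has $\Delta_e<0$ for all $e\in A$. Indeed, if $m$ is unstable, take a blocking pair. If $m$ is stable, then $\bar m$ is complete and weakly better for every player, so take $\bar m\setminus m$.

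Validity gives $q:=\sum_{e\in A}q_e\ge2\beta\ge32N\gamma$. Passing the test requires
$$\sum_{e\in A}Z_e\ge q/4-4N\gamma\ge q/8.$$
The moves in $A$ belong to distinct players. The sum is therefore Gaussian, with negative mean and variance $2q$. It reaches $q/8$ with probability at most $e^{-q/256}\le\delta/T$.

Summing $3NK\delta/T$ over all epochs proves the lemma. ∎

Call an epoch *good* if all its empirical means are within $\epsilon/16$ of the true means. By the choice of $s$, an epoch is bad with probability at most $2NK\delta$.

**Lemma B.7** (Good epochs). *Suppose a good epoch reaches Step 3. Then the market is first-choice, $m=\bar m$, and the design has true cost $O(\min\{\kappa,D/\Delta^2\})$. The test passes with probability at least $1-NK\delta$. Moreover, in a first-choice market, a good epoch with $\epsilon\le\Delta/2$ either commits in Step 1 or reaches Step 3.*

*Proof.* In a good epoch, $|\tilde\mu_{ij}-\mu_{ij}|\le\epsilon/8$. If Step 3 is reached, every estimated difference between two values of a player is at least $\epsilon$. The true difference is then between $3/4$ and $5/4$ times the estimate.

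So the rankings are correct and $m=\bar m$. The gap, the value $c^*$ and the cost of any design change only by constant factors between $\mu$ and $\tilde\mu$. The timetable design has estimated cost at most $4D/\tilde\Delta^2$. Together with Lemmas B.2–B.5, this gives the cost bound.

For $q_e>0$, the statistic $Z_e$ has mean at least $q_e/2$ and variance $2q_e$. Its test fails with probability at most
$$\exp\!\Big(-\frac{(q_e/4+4\gamma)^2}{4q_e}\Big)\le e^{-\gamma}=\delta.$$
For $q_e=0$ it cannot fail.

Finally, if $\epsilon\le\Delta/2$, the estimated rankings are correct and $\tilde\Delta\ge\Delta-\epsilon/4\ge\epsilon$. In a first-choice market, both checks of Step 2 then succeed. ∎

### B.4 Proof of Theorem 6.3

Every round costs a player at most $1$, and playing $\bar m$ costs nothing. Initialization, deferred acceptance and the failure event of Lemma B.6 contribute $O(\mathrm{poly})$.

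*Bad epochs.* Every $M\ne m$ gives some player an estimated loss of at least $\epsilon$. The chosen design has estimated cost at most $4D/\epsilon^2$, so its total weight is at most $4ND/\epsilon^3$. Broadcasting, probing and verifying thus take
$$O(B+NK\ell+ND\beta/\epsilon^3)$$
rounds. Multiply by $2NK\delta$, use $D\le NK$, and sum over $\ell$. These steps in bad epochs contribute $O(B+\mathrm{poly}+N^{-1}\log T)$.

*Markets that are not first-choice.* By Lemma B.7, no good epoch reaches Step 3. On the event of Lemma B.6, Step 1 commits as soon as $4\rho<\Delta$. This holds once $\epsilon\le\Delta/2$ and $s>64L$.

The values of $s$ grow geometrically with bounded ratio. Sampling and the joint checks therefore take $O(DL+\mathrm{poly})$ rounds. This proves the general bound for these markets.

*First-choice markets.* By Lemma B.7, an epoch with $\epsilon\le\Delta/2$ commits with probability at least $1-3NK\delta\ge1-16^{-\ell}$. Apart from probes and the term proportional to $\log T$, epoch $\ell$ takes at most $\ell\,8^\ell$ times a polynomial in $N,K$ rounds. These rounds sum to $O(\mathrm{poly})$ in expectation.

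A good epoch that reaches Step 3 commits with probability at least $1/2$. There are at most two such epochs in expectation. Their probes and remaining verification rounds cost
$$O\big(B+\min\{\kappa,D/\Delta^2\}\log T\big).$$

It remains to absorb the term $N^{-1}\log T$ from bad epochs. It is at most $DL$. For rule (c), we have $\kappa\ge1/N$. For the other rules there are two cases.

- If $\bar m$ has a challenge, then (1) gives a move with $\eta_e\Delta_e\ge2/N$. Hence $\kappa\ge c^*\ge2/N$.
- If $\bar m$ has no challenge, it is the only complete feasible matching. Every epoch that reaches Step 3, good or bad, then has $m=\bar m$ and uses the zero design. The term does not arise. ∎

## C Proofs of the Remaining Results

*Proof of Proposition 6.1.* Fix a challenge $A$. For each $(i,j)\in A$, raise $\mu_{ij}$ to $\mu_{i,\bar m_i}+\zeta$, with $\zeta>0$ small. For type I, the old matching becomes unstable. For type II, the challenging matching becomes the first-choice matching. In both cases the player-optimal matching changes.

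Apply (2) to the event that the old matching is played in at least half of the rounds. If $n_e$ counts the plays of $e$, the chain rule gives
$$\tfrac12\sum_{e\in A}\mathbb E[n_e](\Delta_e+\zeta)^2\ge(1-o(1))\log T.$$
Put $x_M=\mathbb E[\text{plays of }M]/\log T$. This design has cost $R(T)/\log T$. It becomes valid after multiplication by a factor that tends to $1$ as $T\to\infty$ and then $\zeta\to0$. ∎

*Proof of Corollary 6.4.* Rules (a) and (b) give the upper bounds.

For the lower bounds, take $\log T$ of order $(N/\Delta)^C$, with $C$ large relative to the degree of the algorithm's polynomials. The algorithm is then sound, and $\lambda=O(\log(N/\Delta))\le cN$ for large $N$. Both bounds of Theorem 6.2 exceed twice the additive term.

Part (ii) now gives $\alpha\cdot O(\lambda/\Delta)\log T=\Omega(NL)$, which is the claimed bound. Part (i) contradicts any finite $\alpha$, because $c^*=0$. ∎

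*Proof of Corollary 6.5.* In the stated range, $\lambda=\Theta(\log\log T)=O(\sqrt N)$. Hence $\log(N/\lambda)=\Theta(\log N)$, and Theorem 6.2(i) gives the lower bound.

For the upper bound, use rule (c) with
$$b=\Big\lfloor\tfrac14\log_2\log T\Big\rfloor\le\sqrt N,\qquad r=\Big\lfloor\frac b{\log_2(2N+1)}\Big\rfloor.$$
For large $C$, we have $r\ge1$ and $B\le4N^2\sqrt{\log T}\le\log T$. The polynomial term is also at most $\log T$. The general bound of Theorem 6.3 shows that the algorithm is sound.

Since $c^*=0$ and $rb=\Theta((\log\log T)^2/\log N)$, the first-choice bound gives
$$R(T)=O\!\left(\frac{NL}{rb}+\log T\right)=O\!\left(\frac{N\log N}{\Delta^2}\cdot\frac{\log T}{(\log\log T)^2}\right).\qquad∎$$
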